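# ONE ANSWER PER BLOCK: A SHORT PROOF THAT DUAL LEARNS THE USER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DUAL learns a user's preferences and acceptance threshold from adaptively chosen binary questions. Its main guarantee is almost-sure convergence of an unprojected logistic Kalman recursion, together with growing precision, agreement with a joint fit and vanishing serving error. We give a shorter, self-contained proof of the entire theorem. The original argument determines when questions are asked and then shows that they cover every parameter direction. We examine only the first answer of each block and only the currently most uncertain direction. With fixed probability, that answer raises the reciprocal of the total variance by an explicit amount. The resulting proof needs no schedule analysis, matrix martingale or concentration inequality. It also improves the minimum-precision bound from order $n/\log n$ to the optimal order $n$, and applies to every timing rule that asks at least once per block.

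## 1 INTRODUCTION

A learner may be confident about an answer and still be wrong. A logistic learner assigns little information to such a question, so it may stop asking exactly what would correct its estimate. A convergence proof must exclude this behavior.

Anonymous (2027), which we call the source paper, does so for Dual-feedback User-Adaptive Learning (DUAL). Its Theorem 3 is proved by bounding a precision-weighted error and showing that precision grows faster. The second part compares the adaptive question times with a deterministic grid, establishes matrix coverage on that grid, and transfers the coverage to the selected questions. The transfer loses a logarithm, and the later steps carry explicit rates to absorb it.

Does the proof need to know when questions are asked? It does not. The belief stays fixed from the start of a block until its first answer. If every candidate in the block is informative about the most uncertain direction of that belief, the first answer makes progress wherever it falls. This observation leads to three contributions.

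1. **A scalar proof of precision growth.** One rank-one identity and the strong law for coin tosses replace the schedule, coverage and transfer arguments (Proposition 2).
2. **A short proof of the complete theorem.** A hyperbolic identity gives a closed-form supermartingale for the weighted error (Proposition 1). The joint-fit and serving conclusions then follow without rate calculations. No result of the source paper is assumed.
3. **A stronger statement from the same argument.** Minimum precision grows linearly, and the information cutoff and quota size play no role (Theorem 3).

## 2 RELATED WORK

**Convergence of DUAL.** The only earlier proof we know is in Appendices C.2–C.4 of the source paper. We keep its weighted error, the form of its drift bound, and its idea of obtaining a sublogarithmic bound on the mean before proving consistency. Our serving step also uses its comparison of a decision margin with a ball carrying most of the belief. Section 6 lists the parts we replace.

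**Recursive estimation.** Comparing a quadratic error with a log-determinant is classical for least squares (Lai & Wei, 1982), as is compensating a drift to form a supermartingale (Robbins & Siegmund, 1971). Zhang et al. (2021) use the quadratic error for a projected recursion with binary observations. Bercu et al. (2019) and de Vilmarest & Wintenberger (2021) analyze logistic recursions with a curvature floor and independent observations. DUAL has neither a projection nor a floor, and its observations are selected adaptively.

**Greedy design and trace potentials.** Freise et al. (2019) prove linear information growth for greedy D-optimal design on a fixed compact design region with a compact parameter space. Their proof uses induction over subspaces, and their Lemma 2.2 tests the greedy score on an extreme eigenvector, as we do. Kannan et al. (2018) show how random contexts can supply exploration to a greedy bandit policy. The trace of the inverse precision is an established potential, used for example by Bercu et al. (2025). Taking reciprocals to turn a quadratic decrease into linear growth is familiar from gradient descent (Nesterov, 2004). We apply these devices to the first answer in a block.

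**Localization.** The certificate comes from generalized self-concordant analysis (Bach, 2010; Sun & Tran-Dinh, 2019; Marteau-Ferey et al., 2019). We include its standard derivation for completeness.

## 3 PROBLEM FORMULATION

**User and candidates.** A fixed user has parameter $\eta^\star=(v^\star,b^\star)\in\mathbb R^k$, where $k=d+1$ and $d\ge1$. Interaction $t$ presents candidate features $X_t^A,X_t^B\in[-1,1]^d$. They define two absolute designs and one pairwise design:

$$z_t^A=(X_t^A,-1),\qquad z_t^B=(X_t^B,-1),\qquad z_t^P=z_t^A-z_t^B.$$

Each has Euclidean norm at most $Z=2\sqrt d$.

**Reference action and margins.** For a parameter $\eta$, the reference action is abstention if $\eta^\top z_t^A$ and $\eta^\top z_t^B$ are both negative. Otherwise it is A when $\eta^\top z_t^P\ge0$ and B when $\eta^\top z_t^P<0$. A mistake is any action other than the reference action for $\eta^\star$. The true margin is

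$$\Delta_t=\min_{c\in\{A,B,P\}}|(\eta^\star)^\top z_t^c|.$$

**Histories and assumptions.** We index interactions by $t$ and answers by $n$. Answer $n$ has design $z_n$ and value $r_n\in\{0,1\}$. Write $\mathcal H_t$ for the full history through interaction $t$. The histories just before and just after answer $n$ are $\mathcal Q_n$ and $\mathcal F_n$, so $\mathcal F_{n-1}\subseteq\mathcal Q_n\subseteq\mathcal F_n$ and $z_n$ is $\mathcal Q_n$-measurable. With $\sigma(x)=1/(1+e^{-x})$, the source paper's assumptions are as follows.

- **(A1)** The pair $(X_t^A,X_t^B)$ is uniform on $[-1,1]^{2d}$ and independent of $\mathcal H_{t-1}$.
- **(A2)** $\mathbb E[r_n\mid\mathcal Q_n]=p_n^\star:=\sigma(z_n^\top\eta^\star)$.
- **(A3)** Every possible design satisfies $|z^\top\eta^\star|\le\operatorname{arcosh}(3)$, or equivalently $\sigma'(z^\top\eta^\star)\ge1/8$.

The symbols $O_\omega,\Omega_\omega,\Theta_\omega$ denote bounds for large $n$ whose constants may depend on the sample path.

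## 4 DUAL: QUESTIONS, TIMING AND UPDATES

After $n$ answers, the belief is $q_n=\mathcal N(\mu_n,\Sigma_n)$ with precision $\Lambda_n=\Sigma_n^{-1}$. It starts from $\mu_0=0$ and $\Lambda_0=\lambda I$, where $\lambda>0$. Before any feedback on a pair, DUAL takes the action most likely to be the reference action under its belief.

### 4.1 Choosing a question

The available designs are $z_t^P$ and one of $z_t^A,z_t^B$. Which absolute design is offered may depend on the history and the current pair. Whenever DUAL asks, it maximizes the score $\frac12\log(1+\ell_n(z))$ over the two available designs, where

$$\ell_n(z)=\sigma'(z^\top\mu_{n-1})\,z^\top\Sigma_{n-1}z. \tag{1}$$

Thus $z_n$ maximizes $\ell_n$.

### 4.2 Deciding when to ask

Interactions are grouped into consecutive blocks of length $L$. Call a timing rule *admissible* if it uses no future information, asks at most once per interaction, and asks at least once per block. DUAL's cutoff and quota-completion rule collects exactly $Q$ answers per block, with $1\le Q\le L$, and is admissible.

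### 4.3 Updating the belief

Put $p_n=\sigma(z_n^\top\mu_{n-1})$ and $h_n=p_n(1-p_n)=\sigma'(z_n^\top\mu_{n-1})$. The update is

$$\Lambda_n=\Lambda_{n-1}+h_nz_nz_n^\top,\qquad \mu_n=\mu_{n-1}+(r_n-p_n)\Sigma_nz_n. \tag{2}$$

In particular, $\Lambda_n$ is $\mathcal Q_n$-measurable. An interaction without a question leaves the belief unchanged.

## 5 STRUCTURAL ANALYSIS

We bound the weighted error and the precision separately, then combine the bounds.

**Weighted error.** Let $\mathbf e_n=\mu_n-\eta^\star$ and $V_n=\mathbf e_n^\top\Lambda_n\mathbf e_n$.

**Proposition 1 (Slow growth of the weighted error).** *Under (A2) and (A3), recursion (2) satisfies $V_n=O_\omega(\log^{3/2}n)$ almost surely.*

This bound holds however the questions are selected. What matters about the exponent is that it is below two, since this gives $\|\mu_n\|=o(\log n)$.

**Precision from one answer per block.** The next bound uses greedy selection and random candidates, but not the answer model.

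**Proposition 2 (Growth of the least precision).** *Under (A1), greedy selection and any admissible timing rule, almost surely*

$$\lambda_{\min}(\Lambda_n)=\Omega_\omega\Big(n\exp\big(-2Z\max_{j<n}\|\mu_j\|\big)\Big). \tag{3}$$

The exponential factor accounts for small logistic curvature at a large estimate. Proposition 1 makes this factor $n^{-o(1)}$.

**The joint fit and its certificate.** Let $\widehat\eta_n$ minimize the strongly convex function

$$F_n(\eta)=\tfrac\lambda2\|\eta\|^2+\sum_{j\le n}\big[\log(1+e^{z_j^\top\eta})-r_jz_j^\top\eta\big].$$

Write $\|x\|_H^2=x^\top Hx$, $g_n=\nabla F_n(\mu_n)$ and $H_n=\nabla^2F_n(\mu_n)$. The source paper's certificate uses

$$\nu_n=\|g_n\|_{H_n^{-1}},\qquad \rho_n=\max_{j\le n}\|z_j\|_{H_n^{-1}},\qquad \chi_n=\rho_n\nu_n.$$

When $\chi_n<1$, its radius is $R_n=-\log(1-\chi_n)/\rho_n$, read as $\nu_n$ if $\rho_n=0$. We call the certificate *valid* if $\chi_n<1$ and both of its assertions hold:

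$$\|\mu_n-\widehat\eta_n\|_{H_n}\le R_n,\qquad (1-\chi_n)H_n\preceq\nabla^2F_n(\widehat\eta_n)\preceq(1-\chi_n)^{-1}H_n. \tag{4}$$

**Theorem 3 (Convergence under any admissible timing).** *Assume (A1)–(A3), and run the policy of Section 4 indefinitely with an admissible timing rule. Almost surely:*

1. *$\mu_n\to\eta^\star$ and $\lambda_{\min}(\Lambda_n)=\Theta_\omega(n)$.*
2. *The certificate is valid for all large $n$, $R_n/\sqrt{\lambda_{\min}(H_n)}\to0$, and $\|\mu_n-\widehat\eta_n\|\to0$.*
3. *If $\mathbb P(\Delta_1=0)=0$, then $\mathbb P(\text{mistake at }t\mid\mathcal H_{t-1})\to0$, and the fraction of mistakes among the first $t$ interactions tends to zero.*

This contains every conclusion of the source paper's Theorem 3.

*Proof sketch.* The two propositions give $\|\mathbf e_n\|^2\le V_n/\lambda_{\min}(\Lambda_n)\to0$. The means are therefore bounded, and (3) becomes linear. At $\mu_n$, the joint objective has gradient $o(n)$ and curvature of order $n$, which gives the certificate. Serving errors occur only at margins that shrink to zero. Appendix A proves both propositions and the theorem in full.

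## 6 WHAT BECOMES SIMPLER?

Table 1 compares the two arguments. The main saving is in precision growth, where we never form a matrix of available questions.

| Task | Source paper, Appendices C.2–C.4 | This proof |
|---|---|---|
| Bound the weighted error | Sign analysis, a uniform tail estimate and Abel summation | One hyperbolic identity and a closed-form supermartingale |
| Locate question times | Count above-cutoff answers and compare with a deterministic grid | Not needed |
| Establish coverage | Fourth moments, a small-ball bound and a matrix martingale | One coin toss per block |
| Obtain precision | Transfer from a comparator matrix, losing $\log n$ | Sum the increments of $1/\operatorname{tr}\Sigma_n$ |
| Reach the joint fit | Localize at $\eta^\star$, derive rates, then localize at $\mu_n$ | Show $g_n=o(n)$ and localize once |
| Average the mistakes | Azuma's inequality and Borel–Cantelli | The ordinary strong law |

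Table 1: The steps of the original proof and their replacements.

## 7 CONCLUSION

DUAL's convergence follows from two scalar estimates. A supermartingale limits the weighted error, and one answer from each of a positive fraction of blocks drives the total variance to zero. The argument gives linear precision growth for any admissible timing rule. It retains the moderate-logit assumption and does not settle convergence for an arbitrary true user.

## USE OF AI

An AI model developed the proofs and wrote this paper. The proofs have not been checked by a proof assistant.

## REFERENCES

Anonymous. Learn the user, serve them better: From user models to personalized LLM decisions. Under review for ICLR, 2027.

Francis Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

Bernard Bercu, Luis Fredes, and Eméric Gbaguidi. An hybrid stochastic Newton algorithm for logistic regression. arXiv:2512.01790, 2025.

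Bernard Bercu, Antoine Godichon-Baggioni, and Bruno Portier. An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. arXiv:1904.07908, 2019.

Joseph de Vilmarest and Olivier Wintenberger. Stochastic online optimization using Kalman recursion. *Journal of Machine Learning Research*, 22(223):1–55, 2021.

Fritjof Freise, Norbert Gaffke, and Rainer Schwabe. The adaptive Wynn-algorithm in generalized linear models with univariate response. arXiv:1907.02708, 2019.

Sampath Kannan, Jamie Morgenstern, Aaron Roth, Bo Waggoner, and Zhiwei Steven Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. In *Advances in Neural Information Processing Systems*, 2018.

Tze Leung Lai and Ching Zong Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, 10(1):154–166, 1982.

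Ulysse Marteau-Ferey, Francis Bach, and Alessandro Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. In *Advances in Neural Information Processing Systems*, 2019.

Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Herbert Robbins and David Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257. Academic Press, 1971.

Tianxiao Sun and Quoc Tran-Dinh. Generalized self-concordant functions: A recipe for Newton-type methods. *Mathematical Programming*, 178:145–213, 2019.

David Williams. *Probability with Martingales*. Cambridge University Press, 1991.

Lantian Zhang, Yanlong Zhao, and Lei Guo. Identification and adaptation with binary-valued observations under non-persistent excitation condition. arXiv:2107.03588, 2021.

## A PROOFS

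We use two textbook limit theorems (Williams, 1991). A nonnegative supermartingale converges almost surely to a finite limit. A sum of $n$ uniformly bounded martingale differences is almost surely $o(n)$, which includes the strong law for coin tosses.

We also use two properties of $\sigma'(x)=1/(4\cosh^2(x/2))\le1/4$. Since $|(\log\sigma')'|\le1$,

$$e^{-|y|}\sigma'(x)\le\sigma'(x+y)\le e^{|y|}\sigma'(x),\qquad\text{and in particular}\quad \sigma'(y)\ge\tfrac14e^{-|y|}. \tag{5}$$

Since $\sigma(x)=\frac12+\frac12\tanh(x/2)$,

$$\sigma(x)-\sigma(u)=\frac{\sinh((x-u)/2)}{2\cosh(x/2)\cosh(u/2)}=2\sinh\Big(\frac{x-u}2\Big)\sqrt{\sigma'(x)\sigma'(u)}. \tag{6}$$

Throughout, $K=Z^2/\lambda$. Because $\Lambda_n\succeq\lambda I$, every design satisfies $z^\top\Sigma_nz\le K$.

### A.1 Proof of the weighted-error bound (Proposition 1)

**1. Bound the drift.** Fix $n$ and drop it from $z_n,r_n,p_n,p_n^\star,h_n$. Define the $\mathcal Q_n$-measurable quantities

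$$a=z^\top\mathbf e_{n-1},\qquad s=z^\top\Sigma_nz,\qquad \delta=|p-p^\star|.$$

Expanding (2) gives

$$V_n-V_{n-1}=ha^2+2a(r-p)+s(r-p)^2.$$

We bound the three terms in turn.

- By (A3), $\sigma'(z^\top\eta^\star)\ge1/8\ge h/2$. Equation (6) and $|\sinh y|\ge|y|$ give $\delta\ge h|a|/\sqrt2$, so $ha^2\le\frac32|a|\delta$.
- The difference $p-p^\star$ has the sign of $a$, so the second term has conditional mean $-2|a|\delta$.
- For binary $r$, we have $(r-p)^2=h+(1-2p)(r-p)$. The third term therefore has conditional mean at most $s(h+\delta)$.

Adding these bounds yields

$$\mathbb E[V_n\mid\mathcal Q_n]-V_{n-1}\le hs+\delta\big(s-\tfrac12|a|\big)\le Chs,\qquad C=1+8e^{2K}. \tag{7}$$

For the last inequality, the bracket is nonpositive when $|a|\ge2K$. When $|a|<2K$, Equation (5) and (A3) give $h\ge e^{-2K}/8$, so $\delta s\le s\le8e^{2K}hs$.

**2. Form a supermartingale.** Let $J_n=1+\log\det(\Lambda_n/\lambda)$. This sequence is nondecreasing, $J_n$ is $\mathcal Q_n$-measurable, and $1\le J_n\le1+k\log(1+nK)$. Since $\Lambda_{n-1}=\Lambda_n-hzz^\top$, we have $\det\Lambda_{n-1}=(1-hs)\det\Lambda_n$. Hence $hs\le-\log(1-hs)=J_n-J_{n-1}$. Dividing (7) by $J_n^{3/2}$ gives

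$$\mathbb E\Big[\frac{V_n}{J_n^{3/2}}\,\Big|\,\mathcal Q_n\Big]-\frac{V_{n-1}}{J_{n-1}^{3/2}}\le C\,\frac{J_n-J_{n-1}}{J_n^{3/2}}\le C\int_{J_{n-1}}^{J_n}\frac{dx}{x^{3/2}}=\frac{2C}{J_{n-1}^{1/2}}-\frac{2C}{J_n^{1/2}}.$$

By the tower property, $(V_n+2CJ_n)/J_n^{3/2}$ is a nonnegative $(\mathcal F_n)$-supermartingale with a deterministic initial value. It is almost surely bounded, so $V_n=O_\omega(\log^{3/2}n)$. $\square$

### A.2 Proof of precision growth (Proposition 2)

**1. Track the reciprocal total variance.** Put $S_n=\operatorname{tr}\Sigma_n$, so that $\lambda_{\min}(\Lambda_n)\ge1/S_n$. Write $\ell=\ell_n(z_n)\le K$. Cauchy–Schwarz and $h_n\le1$ give $\ell^2\le Z^2h_n\|\Sigma_{n-1}z_n\|^2$. Taking traces in the Sherman–Morrison formula,

$$S_{n-1}-S_n=\frac{h_n\|\Sigma_{n-1}z_n\|^2}{1+\ell}\ge\frac{\ell^2}{Z^2(1+K)}.$$

Division by $S_nS_{n-1}\le S_{n-1}^2$ shows that every answer satisfies

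$$\frac1{S_n}-\frac1{S_{n-1}}\ge\frac1{Z^2(1+K)}\Big(\frac{\ell_n(z_n)}{S_{n-1}}\Big)^2\ge0. \tag{8}$$

**2. Toss one coin per block.** At the start of a block, choose a unit eigenvector $\theta$ for the largest eigenvalue of the current covariance, using a fixed measurable rule. Orient it so that $\theta_k\le0$. Call the block *good* if each of its $2L$ candidates $X$ satisfies

$$\operatorname{sign}(\theta_i)X_i\ge\tfrac12\qquad(i=1,\dots,d),$$

where $\operatorname{sign}(0)=1$. By (A1), the block is good with probability exactly $4^{-2dL}$, conditionally on the history at its start. The indicators of good blocks are therefore independent and identically distributed. By the strong law, the first $m$ blocks almost surely include $\Omega_\omega(m)$ good ones.

**3. Use the first answer of each good block.** Every absolute design $\xi=(X,-1)$ in a good block satisfies $\theta^\top\xi\ge\frac12\|\theta\|_1\ge\frac12$. Let $j$ be the block's first answer, which exists by admissibility, and let $\xi$ be the absolute design offered then. The belief has not changed since the block began, so $\theta$ is a top eigenvector of $\Sigma_{j-1}$. Thus

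$$\xi^\top\Sigma_{j-1}\xi\ge\lambda_{\max}(\Sigma_{j-1})(\theta^\top\xi)^2\ge\frac{S_{j-1}}{4k}.$$

Whichever question is selected, greediness and (5) give

$$\frac{\ell_j(z_j)}{S_{j-1}}\ge\frac{\ell_j(\xi)}{S_{j-1}}\ge\frac{e^{-Z\|\mu_{j-1}\|}}{16k}. \tag{9}$$

The first $n$ answers include all answers from the first $\lfloor n/L\rfloor$ blocks. Hence (9) holds for $\Omega_\omega(n)$ indices $j\le n$. Summing (8) proves (3). $\square$

### A.3 Proof of convergence (Theorem 3)

Work on the probability-one event where both propositions hold.

**1. Combine the two bounds.** Since $\|\mathbf e_n\|^2\le V_n/\lambda$, Proposition 1 gives $\max_{j<n}\|\mu_j\|=o(\log n)$. Proposition 2 then gives $\lambda_{\min}(\Lambda_n)\ge n^{1-o(1)}$, so

$$\|\mathbf e_n\|^2\le V_n/\lambda_{\min}(\Lambda_n)\to0.$$

The sequence $\mu_n$ is therefore bounded, and (3) reads $\lambda_{\min}(\Lambda_n)=\Omega_\omega(n)$. The matching upper bound follows from $\Lambda_n\preceq(\lambda+nZ^2/4)I$.

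**2. Verify the certificate.** The gradient at the online mean is

$$g_n=\lambda\mu_n+\sum_{j\le n}z_j\big(\sigma(z_j^\top\mu_n)-p_j^\star\big)+\sum_{j\le n}z_j(p_j^\star-r_j).$$

The first term is bounded, and the second has norm at most $nZ^2\|\mathbf e_n\|/4$. By (A2), the third is a sum of bounded martingale differences. Thus $\|g_n\|=o(n)$ almost surely. Equation (5) and $h_j\le1/4$ also give

$$H_n=\lambda I+\sum_{j\le n}\sigma'(z_j^\top\mu_n)z_jz_j^\top\succeq e^{-Z\|\mu_n\|}\Lambda_n.$$

It follows that $\epsilon_n:=\|g_n\|/\lambda_{\min}(H_n)\to0$ and $\chi_n\le Z\epsilon_n\to0$. For large $n$ we have $\chi_n\le1/2$, and $\rho_n>0$ because some design is nonzero. Then $-\log(1-\chi_n)\le2\chi_n$, so $R_n\le2\nu_n$ and

$$R_n/\sqrt{\lambda_{\min}(H_n)}\le2\epsilon_n\to0.$$

To check (4), write $\widehat\eta_n=\mu_n+Dw$ with $D\ge0$ and $\|w\|_{H_n}=1$. Cauchy–Schwarz gives $|z_j^\top w|\le\rho_n$ for $j\le n$. By (5),

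$$e^{-\rho_nx}H_n\preceq\nabla^2F_n(\mu_n+xw)\preceq e^{\rho_nx}H_n\qquad(x\ge0). \tag{10}$$

Integrating along the segment to the minimizer,

$$0=w^\top\nabla F_n(\widehat\eta_n)\ge-\nu_n+\int_0^De^{-\rho_nx}\,dx.$$

This says $e^{-\rho_nD}\ge1-\chi_n$, that is, $D\le R_n$. Taking $x=D$ in (10) gives the Hessian bounds in (4). Finally, $\|\mu_n-\widehat\eta_n\|\le R_n/\sqrt{\lambda_{\min}(H_n)}\to0$.

**3. Bound the serving mistakes.** Define $\gamma_n>0$ by $\gamma_n^2=3(\|\mathbf e_n\|^2+\operatorname{tr}\Sigma_n)$. Step 1 gives $\gamma_n\to0$. By Markov's inequality, $q_n$ puts mass at least $2/3$ on the ball of radius $\gamma_n$ about $\eta^\star$.

Let $m(t)$ count the answers before interaction $t$. Admissibility gives $m(t)\to\infty$. If $\Delta_t>Z\gamma_{m(t)}$, none of the three logits changes sign on the ball of radius $\gamma_{m(t)}$. The true reference action then has belief probability at least $2/3$ and is chosen. Hence

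$$\{\text{mistake at }t\}\subseteq\{\Delta_t\le Z\gamma_{m(t)}\}. \tag{11}$$

Let $\Psi$ be the distribution function of $\Delta_1$. The margin hypothesis gives $\Psi(x)\to0$ as $x\downarrow0$. Since $\gamma_{m(t)}$ is $\mathcal H_{t-1}$-measurable and $\Delta_t$ is independent of $\mathcal H_{t-1}$,

$$\mathbb P(\text{mistake at }t\mid\mathcal H_{t-1})\le\Psi(Z\gamma_{m(t)})\to0.$$

For each integer $i\ge1$, Equation (11) shows that all sufficiently late mistakes have $\Delta_t\le1/i$. The margins are independent and identically distributed, so the strong law bounds the upper limit of the mistake fraction by $\Psi(1/i)$, almost surely for all $i$ simultaneously. Letting $i\to\infty$ completes the proof. $\square$
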